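# SMOOTHNESS OF THE NORM AND FINITE TERMINATION OF THE PROXIMAL POINT ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Matsushita and Xu proved a finite termination theorem for the proximal point algorithm in uniformly convex and uniformly smooth Banach spaces. We show that their theorem holds in a smooth, strictly convex and reflexive space if and only if the norm is Fréchet differentiable away from the origin. Their assumptions on the operator can be weakened to a bounded version of Luque's condition. For each concave modulus of continuity of the duality mapping, we also determine exactly which parameter sequences guarantee termination, under that condition, throughout the corresponding class of spaces.

## 1. INTRODUCTION

Let $E$ be a smooth, strictly convex and reflexive Banach space with dual $E^*$, and let $T:E\to2^{E^*}$ be a maximal monotone operator. Convex programs, saddle point problems and monotone variational inequalities lead to the inclusion

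$$0\in T(u), \tag{1.1}$$

whose solution set $\bar S=T^{-1}(0)$ we assume to be nonempty. Given $x_1\in E$ and positive parameters $r_n$, the proximal point algorithm, which goes back to Martinet [14] and Rockafellar [19], computes

$$x_{n+1}=(J+r_nT)^{-1}Jx_n\qquad(n=1,2,\dots), \tag{1.2}$$

where $J$ is the duality mapping. We say that the algorithm *terminates* if $x_n\in\bar S$ for all large $n$. This paper asks which spaces and which parameters guarantee termination.

For parameters bounded away from zero, termination under the condition $0\in\operatorname{int}T(u)$ is due to Rockafellar [19] in Hilbert spaces and to Kassay [11] in a Banach space setting. Luque [13] allowed nonunique solutions in Hilbert spaces, and Ferris [9] treated weak sharp minima in $\mathbb R^d$. Matsushita and Xu [15, Theorem 4.3] proved termination under the following three assumptions:

- $E$ is uniformly convex and uniformly smooth;
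- $T$ is paramonotone and satisfies an operator version of Ferris' condition;
- $\liminf_n r_n>0$.

They returned to convex minimization in [16]. Later work covers inexact iterations in Hilbert spaces [21] and vector fields on Hadamard manifolds [20]. For weak sharp minima in Euclidean space, $\sum_n r_n=\infty$ is known to suffice [3, Section 5.1]. The influence of the local geometry on finite convergence of Bregman methods in finite dimensions is studied in [2].

Our purpose is to weaken all three assumptions of [15] and to find the limits for the space and the parameters. On the operator we impose only condition (3.2) below, which says that $T$ stays away from $0$ on bounded subsets of $E\setminus\bar S$. For such operators we prove the following.

1. If the norm is Fréchet differentiable away from the origin, then $\limsup_n r_n>0$ implies termination (Theorem 4.1). Neither uniform convexity nor uniform smoothness is needed.
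2. In every other smooth, strictly convex and reflexive space, every bounded sequence $\{r_n\}$ fails for some convex function with a sharp minimum (Theorem 4.2).
3. Let $\omega$ be a concave modulus. Termination holds in all strictly convex spaces where $J$ has modulus of continuity $O(\omega)$ on bounded sets if and only if $\{r_n\}$ cannot be cut into consecutive finite blocks whose $k$th sum is $O(\omega(2^{-k}))$ (Theorem 4.5).

It follows that the exact condition in $L^p$, $1<p<\infty$, is $\sum_nr_n=\infty$. For the whole class of spaces considered in [15], the exact condition is $\limsup_nr_n>0$. The last section applies the results to convex minimization.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

Throughout, $E\neq\{0\}$ is a real smooth, strictly convex and reflexive Banach space. We write $B(0,R)$ and $B^*(0,R)$ for the closed balls of radius $R$ in $E$ and $E^*$. The duality mapping is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We call $E$ *Fréchet smooth* if its norm is Fréchet differentiable at every nonzero point. The following facts are standard [7, 8]:

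1. $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is homogeneous, bijective and norm-to-weak continuous, and $J^{-1}$ is the duality mapping of $E^*$.
2. A smooth space is uniformly smooth if and only if its duality mapping is uniformly continuous on the unit sphere, or equivalently on bounded sets.
3. A Banach space is uniformly convex if and only if its dual is uniformly smooth.

A *modulus* is a concave increasing bijection $\omega:[0,\infty)\to[0,\infty)$. It satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, and $t=O(\omega(t))$ on bounded intervals. We say that $E$ is *$\omega$-smooth* with constant $L$ if

$$\|Jx-Jy\|\le L\,\omega(\|x-y\|)\quad\text{for all }x,y\in B(0,2). \tag{2.1}$$

It is enough to verify such an estimate on the unit sphere. Indeed, suppose it holds there with constant $L_0$, and write $x=a\hat x$, $y=b\hat y$ with unit vectors $\hat x,\hat y$ and $0\le b\le a\le2$. Then $b\|\hat x-\hat y\|\le2\|x-y\|$, so

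$$\|Jx-Jy\|\le a-b+bL_0\,\omega(\|\hat x-\hat y\|)\le\|x-y\|+2L_0\,\omega(\|x-y\|).$$

A space is uniformly smooth if and only if it is $\omega$-smooth for some modulus $\omega$. The spaces $l^p$ and $L^p$, $1<p<\infty$, are $\omega$-smooth with $\omega(t)=t^{\min\{p-1,1\}}$; see [1, 22].

An operator $T:E\to2^{E^*}$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ whenever $x^*\in T(x)$ and $y^*\in T(y)$. It is *paramonotone* if, in addition, equality forces $x^*\in T(y)$ and $y^*\in T(x)$. It is *maximal monotone* if it is monotone and has no proper monotone extension. In that case $T^{-1}(0)$ and the values of $T$ are closed and convex, and $J+rT$ is surjective for every $r>0$ [18]. Thus (1.2) defines a unique sequence, characterized by

$$v_n^*:=\frac{Jx_n-Jx_{n+1}}{r_n}\in T(x_{n+1}). \tag{2.2}$$

If $x_n\in\bar S$, then $x_{n+1}=x_n$. The subdifferential of a proper, convex and lower semicontinuous function is maximal monotone [17] and paramonotone [15, Proposition 2.1].

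Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$. Expanding the terms gives the three-point identity (cf. [6])

$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{2.3}$$

Let $C\subset E$ be nonempty, closed and convex. Its normal cone at $p\in C$ is $N_C(p)=\{y^*:\langle q-p,y^*\rangle\le0\text{ for all }q\in C\}$. The function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Cx$ on $C$, called the generalized projection. It satisfies [1, 10]

$$Jx-J\Pi_Cx\in N_C(\Pi_Cx),\qquad\phi(q,\Pi_Cx)\le\phi(q,x)\quad(q\in C). \tag{2.4}$$

The next proposition is a form of Šmulyan's classical lemma; see [8, Chapter I].

**Proposition 2.1.** (i) *If $E$ is Fréchet smooth and $\phi(x,y_n)\to0$, then $\|Jy_n-Jx\|\to0$.*

(ii) *Let $E$ be $\omega$-smooth with constant $L$, and let $R>0$ and $0<t\le1$. If $\|x\|\le R$ and $\phi(x,y)\le R^2t^2$, then $\|Jx-Jy\|\le2LR\,\omega(t)$.*

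*Proof.* For a unit vector $e$ and $t>0$, (2.3) gives

$$0\le\phi(x-te,y)=\phi(x-te,x)+\phi(x,y)-2t\langle e,Jx-Jy\rangle .$$

Hence

$$2\|Jx-Jy\|\le\frac{\phi(x,y)}t+\sup_{\|e\|=1}\frac{\phi(x-te,x)}t. \tag{2.5}$$

In case (i), the function $\|\cdot\|^2$ is Fréchet differentiable at $x$, so the last term tends to $0$ with $t$. Put $y=y_n$, let $n\to\infty$, and then let $t\to0$.

In case (ii), homogeneity allows us to take $R=1$. We have

$$\phi(x-te,x)\le\phi(x-te,x)+\phi(x,x-te)=2t\langle e,Jx-J(x-te)\rangle\le2tL\,\omega(t).$$

Also $t\le L\omega(t)$, by (2.1) with $y=0$. So (2.5) yields $2\|Jx-Jy\|\le3L\omega(t)$. □

## 3. LEMMAS

In this section we state our condition on $T$ and derive estimates for the iterates. We then prove two geometric lemmas for use in the counterexamples.

Matsushita and Xu assume that $T$ is paramonotone and that, for some $\alpha>0$,

$$B^*(0,\alpha)\cap\bigcup_{x\in\bar S}N_{\bar S}(x)\subset\bigcup_{x\in\bar S}T(x). \tag{3.1}$$

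We replace both assumptions by the following one: for every $R>0$ there is $\alpha(R)>0$ such that

$$x\in B(0,R)\setminus\bar S,\quad x^*\in T(x)\quad\Longrightarrow\quad\|x^*\|\ge\alpha(R). \tag{3.2}$$

With $\alpha(R)$ independent of $R$, this is Luque's condition [13, Theorem 3.2].

*Remark 3.1.* By [15, Lemma 3.5], a maximal monotone and paramonotone operator satisfying (3.1) satisfies (3.2) with $\alpha(R)=\alpha$.

Condition (3.2) is strictly weaker. It does not imply (3.1); see Remark 5.2. Nor does it imply paramonotonicity. For example, on the Euclidean plane let $T=\partial\|\cdot\|+Q$, where $Q$ is the rotation through a right angle. Then (3.2) holds with $\alpha(R)=1$, and paramonotonicity fails at the points $(1,0)$ and $(2,0)$.

In the next three lemmas, $T$ is maximal monotone, $\bar S\ne\emptyset$, and (3.2) holds. The first lemma recovers a pointwise normal cone inclusion, of the type used in [20].

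**Lemma 3.2.** *Let $R>0$ and $\alpha=\alpha(2R)$. If $p\in\bar S\cap B(0,R)$, then $B^*(0,\alpha/2)\cap N_{\bar S}(p)\subset T(p)$.*

*Proof.* Since $T(p)$ is closed, it suffices to consider $y^*\in N_{\bar S}(p)$ with $\|y^*\|<\alpha/2$. Put $\lambda=\alpha/R$. The operator $T(p+\cdot)$ is maximal monotone, so there are $w\in E$ and $v^*\in T(p+w)$ with $y^*=v^*+\lambda Jw$. Since $0\in T(p)$, we have $\langle w,v^*\rangle\ge0$, and therefore

$$\lambda\|w\|^2\le\langle w,y^*\rangle .$$

It follows that $\lambda\|w\|\le\|y^*\|$. Thus $\|p+w\|\le2R$ and $\|v^*\|<\alpha$, and (3.2) gives $p+w\in\bar S$. Then $\langle w,y^*\rangle\le0$, so $w=0$ and $y^*=v^*\in T(p)$. □

Let $\{x_n\}$ be generated by (1.2). Fix $u\in\bar S$ and a positive number $R\ge\|u\|+\phi(u,x_1)^{1/2}$, and put

$$\alpha=\alpha(2R),\qquad p_n=\Pi_{\bar S}x_n,\qquad D_n=\phi(p_n,x_n). \tag{3.3}$$

**Lemma 3.3.** *For each $q\in\bar S$ the sequence $\{\phi(q,x_n)\}$ is nonincreasing. Moreover, $x_n,p_n\in B(0,R)$, $D_n\le R^2$, and*

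$$\phi(x_{n+1},x_n)\le D_n-D_{n+1}, \tag{3.4}$$

$$\alpha r_nD_{n+1}\le2\|Jx_n-Jp_n\|\,(D_n-D_{n+1}), \tag{3.5}$$

$$\alpha r_n\le\|Jx_n-Jx_{n+1}\|\quad\text{if }x_{n+1}\notin\bar S. \tag{3.6}$$

*If $\sum_nr_n=\infty$, then $D_n\to0$.*

*Proof.* By (2.2) and (2.3), for $q\in\bar S$,

$$\phi(q,x_n)=\phi(q,x_{n+1})+\phi(x_{n+1},x_n)+2r_n\langle x_{n+1}-q,v_n^*\rangle .$$

The last term is nonnegative by monotonicity. This proves the first assertion, which is well known [12, Lemma 3.1]. Together with (2.4), it gives $\phi(u,p_n)\le\phi(u,x_n)\le\phi(u,x_1)$. The bounds on $x_n$, $p_n$ and $D_n$ follow, and (3.6) is then a consequence of (2.2) and (3.2).

Taking $q=p_n$ and using $\phi(p_n,x_{n+1})\ge D_{n+1}$, we obtain

$$D_n-D_{n+1}\ge\phi(x_{n+1},x_n)+2r_n\langle x_{n+1}-p_n,v_n^*\rangle, \tag{3.7}$$

which implies (3.4).

Inequality (3.5) is trivial if $x_n\in\bar S$. Otherwise $y^*=Jx_n-Jp_n$ is a nonzero element of $N_{\bar S}(p_n)$. By (2.3) and (3.4),

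$$2\langle x_{n+1}-p_n,y^*\rangle=\phi(x_{n+1},p_n)+D_n-\phi(x_{n+1},x_n)\ge D_{n+1}.$$

Lemma 3.2 shows that $\alpha y^*/(2\|y^*\|)\in T(p_n)$. Hence, by monotonicity,

$$\langle x_{n+1}-p_n,v_n^*\rangle\ge\frac{\alpha}{2\|y^*\|}\langle x_{n+1}-p_n,y^*\rangle\ge\frac{\alpha D_{n+1}}{4\|y^*\|}.$$

Substituting this in (3.7) proves (3.5).

Finally, $\|Jx_n-Jp_n\|\le2R$, so (3.5) gives $(1+\alpha r_n/(4R))D_{n+1}\le D_n$. This proves the last assertion. □

We next sum the parameters between successive levels of $D_n$. The device is familiar from length estimates for gradient curves; see [4].

**Lemma 3.4.** *Suppose that $E$ is $\omega$-smooth with constant $L$. For $k=0,1,\dots$ let*

$$I_k=\{n:\ x_{n+1}\notin\bar S,\ \ 4^{-k-1}R^2<D_n\le4^{-k}R^2\}.$$

*These sets are consecutive, possibly empty, intervals of integers which partition $\{n:x_{n+1}\notin\bar S\}$, and*

$$\sum_{n\in I_k}r_n\le\frac{14LR}{\alpha}\,\omega(2^{-k}).$$

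*Proof.* The set $\{n:x_{n+1}\notin\bar S\}$ is an initial segment of $\mathbb N$. On it, $D_n$ is nonincreasing and lies in $(0,R^2]$. This gives the first assertion.

Put $M=2LR\,\omega(2^{-k})$. For $n\in I_k$, Proposition 2.1(ii) and (3.4) give

$$\|Jx_n-Jp_n\|\le M,\qquad\|Jx_n-Jx_{n+1}\|\le M.$$

If both $n$ and $n+1$ belong to $I_k$, then (3.5) yields

$$\alpha r_n\le2M\,4^{k+1}R^{-2}(D_n-D_{n+1}).$$

The right-hand sides telescope, and their sum is at most $6M$. The last element of $I_k$, if there is one, satisfies $\alpha r_n\le M$ by (3.6). Thus $\alpha\sum_{n\in I_k}r_n\le7M$. □

The next lemma shows that a failure of Fréchet differentiability can be detected close to any prescribed direction.

**Lemma 3.5.** *Suppose that the norm of $E$ is not Fréchet differentiable at a unit vector $u$. Then there is $\delta>0$ with the following property. For every unit vector $e$ there are positive numbers $s_j\to0$ and unit vectors $d_j\to e$ such that*

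$$\|J(u+s_jd_j)-Ju\|\ge\delta\quad\text{for all }j.$$

*Proof.* The function $h(z)=\frac12\phi(u+z,u)$ is convex and nonnegative, and $h(0)=0$. Its Gâteaux derivative is $h'(z)=J(u+z)-Ju$. By assumption, there are $\delta>0$ and nonzero vectors $w_j\to0$ with $h(w_j)\ge2\delta\|w_j\|$.

Fix a unit vector $e$ and $\epsilon\in(0,1)$. Put $t_j=2\|w_j\|/\epsilon$ and $z_j=t_je+2w_j$. Convexity gives

$$2h(w_j)\le h(z_j)+h(-t_je),\qquad h(z_j)-h(t_je)\le\langle2w_j,h'(z_j)\rangle .$$

Consequently,

$$\|h'(z_j)\|\ge2\delta-\frac{h(t_je)+h(-t_je)}{\epsilon t_j}.$$

The quotient tends to $0$ because $h'(0)=0$. Also $\|z_j/t_j-e\|=\epsilon$. So for each $\epsilon$ there are arbitrarily small $t>0$ and vectors $d$ with $\|d-e\|=\epsilon$ and $\|h'(td)\|\ge\delta$. Let $\epsilon\to0$ and normalize $d$. □

For the last lemma, let $H=\mathbb R\times l^2$. We write $|\cdot|$ for the Hilbert norms of $H$ and $l^2$, and $y(k)$ for the $k$th coordinate of $y\in l^2$. For any equivalent norm on $H$, we identify the dual space with $H$ through the inner product.

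**Lemma 3.6.** *Let $\omega$ be a modulus with $\omega(1)=1/4$, let $\psi=\omega^{-1}$, and let $\{\epsilon_k\}\subset(0,\infty)$. Define*

$$g(y)=\int_0^{|y|}\psi(s)\,ds+\sum_{k=1}^\infty16^{1-k}\int_0^{|y(k)|}\min\{s/\epsilon_k,1\}\,ds\qquad(y\in l^2).$$

*Then $H$ has an equivalent uniformly convex and $\omega$-smooth norm whose duality mapping has the following property. If $|y|\le1/4$ and $(t,z)=J^{-1}(1,y)$, then*

$$|t-1|\le|z|\quad\text{and}\quad z=\mu\nabla g(y/\lambda)\ \text{ for some }\mu>0,\ \lambda\in[1,2].$$

*Proof.* The function $G(\tau,y)=\tau^2/2+g(y)$ is even, convex and coercive, and $G(0)=0$. Its gradient is bounded and uniformly continuous on bounded sets. Indeed, the gradient of the first integral is $\psi(|y|)y/|y|$, and the gradients of the other integrals form a uniformly convergent series of Lipschitz mappings.

The function $m(s)=\psi(s)/s$, with $m(0)=0$, is nondecreasing because $\psi$ is convex. Writing $m_1=m(|y|)$ and $m_2=m(|y'|)$, we have

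$$\langle m_1y-m_2y',y-y'\rangle=\frac{m_1+m_2}2|y-y'|^2+\frac{m_1-m_2}2\bigl(|y|^2-|y'|^2\bigr).$$

The last term is nonnegative, and $\max\{|y|,|y'|\}\ge|y-y'|/2$. Hence, for $\xi=(\tau,y)$ and $\xi'=(\tau',y')$,

$$\langle\nabla G(\xi)-\nabla G(\xi'),\xi-\xi'\rangle\ge|\tau-\tau'|^2+|y-y'|\,\psi(|y-y'|/2). \tag{3.8}$$

In particular, $G$ is strictly convex.

Let $E$ be $H$ with the equivalent norm whose dual unit ball is $\{G\le1/2\}$. On the dual unit sphere $\{G=1/2\}$, convexity shows that

$$\kappa(\xi):=\langle\nabla G(\xi),\xi\rangle\in[1/2,\kappa_0]$$

for some constant $\kappa_0$. By the implicit function theorem, the dual norm is differentiable there, with derivative $\nabla G(\xi)/\kappa(\xi)$. This derivative is uniformly continuous on the sphere. So $E^*$ is uniformly smooth and $E$ is uniformly convex. Since $E^*$ is strictly convex, $E$ is smooth. Moreover,

$$J^{-1}\xi=\nabla G(\xi)/\kappa(\xi)\quad\text{whenever }G(\xi)=1/2. \tag{3.9}$$

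Let $x\ne x'$ be unit vectors of $E$, and put $\xi=Jx$, $\xi'=Jx'$ and $d=|\xi-\xi'|$. Both $\langle\nabla G(\xi),\xi-\xi'\rangle$ and $\langle\nabla G(\xi'),\xi'-\xi\rangle$ are nonnegative, because $G(\xi)=G(\xi')$. Thus (3.8) and (3.9) give

$$\kappa_0|x-x'|\,d\ge\kappa_0\langle x-x',\xi-\xi'\rangle\ge\min\{d^2/4,\ (d/2)\psi(d/4)\}.$$

Therefore $d\le\max\{4\kappa_0|x-x'|,\ 4\omega(2\kappa_0|x-x'|)\}$. By the concavity of $\omega$ and the equivalence of the norms, (2.1) holds on the unit sphere with some constant. So $E$ is $\omega$-smooth.

Now let $|y|\le1/4$, and let $\lambda$ be the dual norm of $(1,y)$. We have $g(y)\le\frac14(1+\frac{16}{15})<\frac34$. Hence $G(1/2,y/2)\le1/2\le G(1,y)$, which gives $\lambda\in[1,2]$. Put $w=y/\lambda$ and $\kappa=\kappa(1/\lambda,w)$. By (3.9) and homogeneity,

$$t=1/\kappa,\qquad z=(\lambda/\kappa)\nabla g(w).$$

Since $\lambda^{-2}+2g(w)=1$, we have $\kappa=1-2g(w)+\langle\nabla g(w),w\rangle$. Convexity gives $0\le g(w)\le\langle\nabla g(w),w\rangle$. It follows that

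$$|\kappa-1|\le\langle\nabla g(w),w\rangle\le|\nabla g(w)|,$$

and so $|t-1|\le|z|$. □

## 4. FINITE TERMINATION OF THE PROXIMAL POINT ALGORITHM

We begin with the question of which spaces guarantee termination. By Remark 3.1, our first theorem contains [15, Theorem 4.3].

**Theorem 4.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space. Let $T:E\to2^{E^*}$ be a maximal monotone operator with $\bar S\ne\emptyset$ which satisfies (3.2), and let $\{x_n\}$ be generated by (1.2). Suppose that either*

(i) *$E$ is Fréchet smooth and $\limsup_nr_n>0$, or*

(ii) *$\sup_nr_n=\infty$.*

*Then $x_n\in\bar S$ for all sufficiently large $n$.*

*Proof.* Suppose that $x_n\notin\bar S$ for all $n$, and use the notation (3.3). By (3.6), $r_n\le2R/\alpha$ for all $n$. This settles case (ii).

In case (i) we have $\sum_nr_n=\infty$, so $D_n\to0$ by Lemma 3.3. The same lemma gives

$$(\|p_n\|-\|x_m\|)^2\le\phi(p_n,x_m)\le D_n\qquad(m\ge n). \tag{4.1}$$

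Hence $\{\|x_m\|\}$ and $\{\|p_n\|\}$ converge to a common limit $c$.

Fix a weak cluster point $\bar x$ of $\{p_n\}$, and let $x^*$ be any weak cluster point of $\{Jx_m\}$. Then $\|\bar x\|\le c$ and $\|x^*\|\le c$. Passing to the limit along a subsequence in $m$ in (4.1), we obtain

$$\|p_n\|^2-2\langle p_n,x^*\rangle+c^2\le D_n .$$

A second passage to the limit, along a subsequence in $n$, gives $\langle\bar x,x^*\rangle\ge c^2$. Therefore $\|\bar x\|=c$ and $x^*=J\bar x$.

Since $x^*$ was arbitrary, $\{Jx_m\}$ converges weakly to $J\bar x$. Consequently

$$\phi(\bar x,x_m)=c^2-2\langle\bar x,Jx_m\rangle+\|x_m\|^2\to0 .$$

By Proposition 2.1(i), $\{Jx_m\}$ converges in norm. Now (3.6) gives $r_n\to0$, a contradiction. □

A proper convex function $f$ has a *sharp minimum* at $u$ if there is $\alpha>0$ with $f(x)\ge f(u)+\alpha\|x-u\|$ for all $x$. If $f$ is also lower semicontinuous, then $\partial f$ is maximal monotone and paramonotone, and $0\in\operatorname{int}\partial f(u)$. In particular, $\partial f$ satisfies (3.1) and (3.2). All our counterexamples are of this restricted kind.

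We shall use the fact that replacing $r_n$ by $cr_n$ and $f$ by $f/c$, where $c>0$, leaves the iteration unchanged.

**Theorem 4.2.** *Let $E$ be a smooth, strictly convex and reflexive Banach space which is not Fréchet smooth, and let $\{r_n\}\subset(0,\infty)$ be bounded. Then there are a proper, convex and lower semicontinuous function $f$ with a sharp minimum and a point $x_1\in E$ such that (1.2) with $T=\partial f$ does not terminate. If $\inf_nr_n>0$, then $f$ can be chosen Lipschitz continuous on $E$.*

*Proof.* We may assume that $r_n\le1$ for all $n$. Put $r_0=1$. Take $u$ and $\delta$ as in Lemma 3.5, and let $\eta=\delta/8$. We construct numbers $t_n\in(0,1]$ and unit vectors $w_n$ such that

$$x_n=u+t_nw_n,\qquad y_n^*=Jx_n-Ju,\qquad v_n^*=(y_n^*-y_{n+1}^*)/r_n$$

satisfy the following conditions:

(a) $\|y_n^*\|\ge8\eta$;

(b) $|\langle w_i,y_n^*\rangle|\le\eta\min\{r_{n-1},r_n\}$ for $1\le i\le n$;

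(c) $\langle w_n,y_{n-1}^*\rangle\ge4\eta$ if $n\ge2$;

(d) $t_n\|v_m^*\|\le\eta t_{m+1}$ for $1\le m\le n-2$.

Suppose that $t_i$ and $w_i$ have been chosen for $i<n$. By (a), there is a unit vector $e$ with $\langle e,y_{n-1}^*\rangle\ge8\eta$. If $n=1$, take any unit vector $e$. Let $s_j$ and $d_j$ be given by Lemma 3.5.

The sequence $z_j^*=J(u+s_jd_j)-Ju$ is bounded and weakly null. Since $d_j\to e$ in norm, we also have $\langle d_j,z_j^*\rangle\to0$. Hence $t_n=s_j$ and $w_n=d_j$ satisfy (a)–(d) when $j$ is large. This completes the construction.

Define

$$\ell_m(x)=\langle x-u,v_m^*\rangle-\eta t_{m+1},\qquad f(x)=\max\Bigl\{2\eta\|x-u\|,\ \sup_{m\ge1}\ell_m(x)\Bigr\}.$$

Then $f$ is convex and lower semicontinuous, $f(u)=0$, and $u$ is a sharp minimum. Since $\|y_n^*\|\le3$, the function $f$ is Lipschitz continuous if $\inf_nr_n>0$.

We claim that $f(x_{n+1})=\ell_n(x_{n+1})$. By (b) and (c), $\langle w_{n+1},v_n^*\rangle\ge4\eta/r_n-\eta\ge3\eta$. Thus

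$$\ell_n(x_{n+1})\ge2\eta t_{n+1}=2\eta\|x_{n+1}-u\| .$$

For $m<n$, (d) gives $\ell_m(x_{n+1})\le0$. For $m>n$, (b) gives $\langle w_{n+1},v_m^*\rangle\le2\eta$, and so $\ell_m(x_{n+1})\le2\eta t_{n+1}$. This proves the claim.

Since $\ell_n\le f$, the claim shows that $v_n^*\in\partial f(x_{n+1})$. By (2.2), the sequence $\{x_n\}$ is generated by (1.2). It never reaches the unique minimizer $u$. □

Theorems 4.1 and 4.2 identify the spaces in which the theorem of Matsushita and Xu is true.

**Corollary 4.3.** *A smooth, strictly convex and reflexive Banach space is Fréchet smooth if and only if (1.2) terminates for every initial point, every $\{r_n\}$ with $\liminf_nr_n>0$, and every maximal monotone and paramonotone operator with $\bar S\ne\emptyset$ which satisfies (3.1).*

*Remark 4.4.* Both cases occur outside the setting of [15]. The $l^2$-sum of the spaces $(\mathbb R^n,\|\cdot\|_n)$, $n\ge2$, is strictly convex, reflexive and Fréchet smooth. It has no equivalent uniformly convex or uniformly smooth norm.

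For the other case, define a strictly convex norm $q$ on $l^2$ by

$$q(y)^2=\max\Bigl\{y(1)^2,\sum_{k\ge2}y(k)^2\Bigr\}+\sum_{k\ge1}2^{-k}y(k)^2 .$$

Its dual norm $q^*$ is smooth. For the standard basis $\{e_k\}$, we have $e_1+e_k\to e_1$ weakly but not in norm, while $q(e_1+e_k)\to q(e_1)$. By Šmulyan's lemma, $q^*$ is not Fréchet smooth. Thus Theorem 4.2 applies to the smooth and uniformly convex norm $(q^*(\cdot)^2+|\cdot|^2)^{1/2}$.

We turn to parameters which may tend to zero. Call $\{r_n\}$ *terminating for $E$* if (1.2) terminates for every $x_1\in E$ and every maximal monotone operator with $\bar S\neq\emptyset$ which satisfies (3.2).

A summable sequence is never terminating. Indeed, for a unit vector $e$, the points

$$x_n=\Bigl(1+\sum_{i\ge n}r_i\Bigr)e \tag{4.2}$$

satisfy (2.2) with $T=\partial\|\cdot\|$. Our second main result gives the exact condition for each degree of uniform smoothness.

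**Theorem 4.5.** *Let $\omega$ be a modulus and let $\{r_n\}\subset(0,\infty)$. The following are equivalent.*

(i) *For every sequence of integers $1=n_1<n_2<\cdots$,*

$$\sup_{k\ge1}\ \frac1{\omega(2^{-k})}\sum_{n_k\le n<n_{k+1}}r_n=\infty. \tag{4.3}$$

(ii) *The sequence $\{r_n\}$ is terminating for every strictly convex and $\omega$-smooth Banach space.*

(iii) *For every equivalent uniformly convex and $\omega$-smooth norm on $l^2$, and every Lipschitz continuous convex function $f$ with a sharp minimum, (1.2) with $T=\partial f$ terminates from every initial point.*

*Proof.* (i)⇒(ii). First, $\sum_nr_n=\infty$. Otherwise we could choose $n_k$, $k\ge2$, with $\sum_{n\ge n_k}r_n\le\omega(2^{-k})$, contrary to (i).

Suppose that some sequence (1.2) does not terminate. Then the intervals $I_k$ of Lemma 3.4 partition $\mathbb N$. They are finite, because $D_n\to0$. The $j$th nonempty interval has index $k\ge j-1$, so the sum of $r_n$ over it is at most $28LR\alpha^{-1}\omega(2^{-j})$. This contradicts (i).

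The implication (ii)⇒(iii) is clear.

(iii)⇒(i). Suppose that (i) fails. If $\sum_nr_n<\infty$, then (4.2), taken with the Hilbert norm, contradicts (iii). So assume that $\sum_nr_n=\infty$. Multiplying $\omega$ by a constant, we may also assume that $\omega(1)=1/4$. We construct a counterexample on $H=\mathbb R\times l^2$, which is isometric to $l^2$.

*Step 1: the blocks.* There are $C>0$ and integers $1=n_1<n_2<\cdots$ such that the $k$th block sum is at most $C\omega(2^{-k})$. Join the blocks numbered $4k-3,\dots,4k$. The resulting block has sum at most $32C\omega(16^{-k})$. After relabeling the blocks and rescaling $\{r_n\}$, we may therefore assume that

$$\sum_{n_k\le n<n_{k+1}}r_n\le a_k:=\omega(16^{-k})/6 .$$

Put $m_1=1$, and let $m_{k+1}$ be the least integer for which

$$s_k:=\sum_{m_k\le n<m_{k+1}}r_n>a_k .$$

If $m_k\ge n_k$, then $m_{k+1}>n_{k+1}$, since otherwise $s_k\le a_k$. By induction, $m_k\ge n_k$ for all $k$. As $\{a_k\}$ is decreasing, it follows that $r_n\le a_k$ for $n\ge m_k$. Hence $a_k<s_k\le2a_k$. Set

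$$\delta_k=r_{m_{k+1}}/4,\qquad b_k=s_k+\delta_k,\qquad\beta_k=b_{k+1}/s_k .$$

Then $b_k\le3a_k$ and $0<\beta_k\le3$. Give $H$ the norm of Lemma 3.6 with $\epsilon_k=\delta_k/2$, and let $u=(1,0)$.

*Step 2: the iterates.* Let $\{e_k\}$ be the standard basis of $l^2$, and put $e_0=0$. Define $y_1=b_1e_1$. For $m_k<n\le m_{k+1}$, define

$$y_n=(b_k-\sigma_n)e_k+\beta_k\sigma_ne_{k+1},\qquad\text{where }\ \sigma_n=\sum_{m_k\le i<n}r_i\in(0,s_k].$$

In particular, $y_{m_{k+1}}=\delta_ke_k+b_{k+1}e_{k+1}$. It follows that, for $m_k\le n<m_{k+1}$,

$$\frac{y_n-y_{n+1}}{r_n}\in V_k:=\Bigl\{e_k-\beta_ke_{k+1},\ \ \tfrac14e_{k-1}+e_k-\beta_ke_{k+1}\Bigr\}. \tag{4.4}$$

Here the second vector occurs for $n=m_k$, and the first for the remaining $n$. Put $x_n=(t_n,z_n)=J^{-1}(1,y_n)$.

Let $m_k<n\le m_{k+1}$. Then $|y_n|\le b_k+b_{k+1}\le\omega(16^{-k})\le1/4$. By Lemma 3.6, $z_n$ is a positive multiple of $\nabla g(w)$, where $w=y_n/\lambda$ and $\lambda\in[1,2]$.

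The vectors $w$ and $\nabla g(w)$ have nonnegative coordinates and are supported in $\{k,k+1\}$. Since $w(k)\ge\delta_k/2=\epsilon_k$, the $k$th coordinate of $\nabla g(w)$ is at least $16^{1-k}$. Its $(k+1)$st coordinate is at most $\psi(|w|)+16^{-k}\le2\cdot16^{-k}$. Therefore

$$z_n=A_ne_k+B_ne_{k+1},\qquad A_n>0,\qquad0\le B_n\le A_n/8. \tag{4.5}$$

In particular, $x_n\ne u$. Lemma 3.6 also gives $|x_n-u|\le2|z_n|\le9A_n/4$.

*Step 3: the function.* For $x=(t,z)\in H$, define

$$f(x)=\max\Bigl\{\tfrac14|x-u|,\ \ \sup_{j\ge1}\max_{v\in V_j}\langle z,v\rangle\Bigr\}.$$

The sets $V_j$ are uniformly bounded. So $f$ is convex and Lipschitz continuous, and it has a sharp minimum at $u$.

Let $m_k<n\le m_{k+1}$ and $v\in V_j$. From (4.5) we obtain

$$\begin{aligned}\langle z_n,v\rangle&\le0&&\text{if }j<k,\\ \langle z_n,v\rangle&=A_n-\beta_kB_n\ge5A_n/8&&\text{if }j=k,\\ \langle z_n,v\rangle&\le A_n/4+B_n\le3A_n/8&&\text{if }j>k.\end{aligned}$$

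Also $\frac14|x_n-u|\le9A_n/16<5A_n/8$. Thus both vectors $v\in V_k$ attain the maximum defining $f(x_n)$, and hence $(0,v)\in\partial f(x_n)$.

Combining this with (4.4), we get $(Jx_n-Jx_{n+1})/r_n\in\partial f(x_{n+1})$ for all $n$. So $\{x_n\}$ is generated by (1.2) and does not terminate, contrary to (iii). □

When the modulus satisfies a Dini condition, the criterion takes a simple form and comes with a bound on the number of iterations.

**Corollary 4.6.** *Let $E$ be strictly convex and $\omega$-smooth with constant $L$, and suppose that $\int_0^1\omega(t)t^{-1}\,dt<\infty$. Then $\{r_n\}$ is terminating for $E$ if and only if $\sum_nr_n=\infty$.*

*More precisely, let $T$ be as in Theorem 4.1, and let $R$ and $\alpha$ be as in (3.3). Then $x_{N+1}\in\bar S$ as soon as*

$$\sum_{n=1}^Nr_n>\frac{14LR}{\alpha}\sum_{k=0}^\infty\omega(2^{-k}).$$

*This applies to $l^p$ and $L^p$ for all $1<p<\infty$.*

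*Proof.* The integral condition is equivalent to $\sum_k\omega(2^{-k})<\infty$. If $x_{N+1}\notin\bar S$, then $\{1,\dots,N\}\subset\bigcup_kI_k$, and the bound follows by summing the estimates of Lemma 3.4. The necessity of $\sum_nr_n=\infty$ is shown by (4.2). □

Without quantitative smoothness, no sequence tending to zero is sufficient.

**Corollary 4.7.** *A positive sequence $\{r_n\}$ is terminating for every uniformly convex and uniformly smooth Banach space if and only if $\limsup_nr_n>0$. If $r_n\to0$, then termination fails in such a renorming of $l^2$ for a Lipschitz continuous convex function with a sharp minimum.*

*Proof.* Sufficiency follows from Theorem 4.1. Suppose that $r_n\to0$. Put $\rho_m=\sup_{n\ge m}r_n$ and

$$\omega(t)=t+\inf_{m\ge1}\,(\rho_m+2^m\rho_1t).$$

This is a modulus. Considering $m\le k$ and $m>k$ separately, we see that $\omega(2^{-k})\ge r_k$. So (4.3) fails for $n_k=k$, and Theorem 4.5 supplies the counterexample. □

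*Remark 4.8.* Intermediate thresholds also occur. Let $0<\beta\le1$, let $\omega$ be a modulus equal to $(\log(1/t))^{-\beta}$ near $0$, and let $r_n=n^{-\gamma}$ with $\gamma>0$. Then the conditions of Theorem 4.5 hold exactly when $\gamma<\beta$.

Indeed, if $\gamma\ge\beta$, then (4.3) fails for $n_k=k$. Conversely, a failure of (4.3) implies $\sum_{n\le N}n^{-\gamma}=O(\sum_{k\le N}k^{-\beta})$, which forces $\gamma\ge\beta$.

Theorem 4.5 is exact for the class of all strictly convex $\omega$-smooth spaces. We do not determine the terminating sequences of an individual Fréchet smooth space outside the scope of Corollary 4.6.

## 5. APPLICATIONS IN OPTIMIZATION

For convex minimization, condition (3.2) follows from weak sharpness on bounded sets, a notion studied by Burke and Deng [5]. We write $d(y,\bar S)$ for the distance from $y$ to $\bar S$.

**Theorem 5.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space. Let $f:E\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous, with a nonempty set $\bar S$ of minimizers. Suppose that for every $R>0$ there is $\alpha(R)>0$ such that*

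$$f(y)\ge\min f+\alpha(R)\,d(y,\bar S)\quad\text{for all }y\in B(0,R). \tag{5.1}$$

*Let $x_1\in E$, let $\{r_n\}\subset(0,\infty)$, and define*

$$x_{n+1}=\operatorname*{argmin}_{y\in E}\Bigl\{f(y)+\frac1{2r_n}\phi(y,x_n)\Bigr\}\qquad(n=1,2,\dots).$$

*Then $x_n\in\bar S$ for all sufficiently large $n$ in each of the following cases:*

(i) *$\sup_nr_n=\infty$;*

(ii) *$E$ is Fréchet smooth and $\limsup_nr_n>0$;*

(iii) *$E$ is $\omega$-smooth and $\{r_n\}$ satisfies condition (i) of Theorem 4.5;*

(iv) *$E$ is $l^p$ or $L^p$ with $1<p<\infty$, and $\sum_nr_n=\infty$.*

*Proof.* The optimality condition for $x_{n+1}$ is (2.2) with $T=\partial f$. Let $y\in B(0,R)\setminus\bar S$ and $y^*\in\partial f(y)$. For every $q\in\bar S$,

$$\alpha(R)\,d(y,\bar S)\le f(y)-f(q)\le\|y^*\|\,\|y-q\| .$$

Taking the infimum over $q$ gives $\|y^*\|\ge\alpha(R)$, so (3.2) holds. Now apply Theorem 4.1, Theorem 4.5 and Corollary 4.6. □

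*Remark 5.2.* Case (ii) contains [15, Theorem 5.1], and the class of functions is larger even on $l^2$. For example, let

$$f(y)=\sup_{k\ge1}\max\{y(k)/k-1,\,0\}.$$

If $|y|\le R$, only coordinates with $k<R$ can violate the inequalities $y(k)\le k$ that define $\bar S$. Hence $d(y,\bar S)\le R^2f(y)$, and (5.1) holds. On the other hand, $e_k/k\in\partial f(2ke_k)$ and $2ke_k\notin\bar S$ for all $k$. By Remark 3.1, condition (3.1) fails for every $\alpha>0$.
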